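\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lm}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Lengths of paths in minimal flows]{A Whitney-type construction and the length of the paths in minimal flow problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a convex body of $\R^d$, with $d\geq2$ and $1<p<\infty$, the flow minimizing $\int|v|^p$ under the constraint $\nabla\cdot v=\mu-\nu$ is a superposition, without cancellations, of paths of finite average length. We determine which higher moments of the length must be finite. For bounded densities the moment of order $\max\{\frac p{p-1},\frac d{d-1}\}$ is finite, and there are continuous densities for which all higher moments are infinite, for every such superposition. For $p=2$, a smooth domain and $C^\sigma$ densities, with $\sigma$ not an integer, the critical order is $\max\{2,\frac{d+\sigma}{d-1}\}$. For $p\leq d$, the same examples give the sharp exponent for the length of the Dacorogna-Moser curves in terms of the lower bound on the densities.
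\end{abstract}

\maketitle

\section*{Introduction}

A transport between two probability measures $\mu$ and $\nu$ on a domain $\Omega\subset\R^d$ can be described by a vector field $v$ with $\nabla\cdot v=\mu-\nu$, or by a traffic plan, that is, a probability $Q$ on the paths which lead from $\mu$ to $\nu$. Smirnov's theorem \cite{Smi}, extended to metric spaces in \cite{PS}, allows one to pass from the first description to the second. Santambrogio \cite{San} gave a short proof of it, based on the construction of Dacorogna and Moser \cite{DM}. He deduced that the minimizers of any strictly increasing functional of $|v|$ are induced by traffic plans.

The only quantitative information that these results give on the length $L(\omega)$ of the paths is the average $\int L\,dQ=\int|v|$. For a general flow nothing more is true, as one sees by putting suitable masses on a sequence of longer and longer disjoint arcs. Yet the lengths are bounded in two situations considered in \cite{San}. In Beckmann's problem $\min\int|v|$ on a convex domain the paths are segments. In the Dacorogna-Moser construction they are no longer than $\|v\|_\infty/c$, where $c>0$ is a lower bound for both densities. It is natural to ask how much of this remains for optimal flows when the cost is superlinear and the densities may vanish.

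We answer this question for the standard model of congested traffic,
$$(P)\qquad\min\left\{\int_\Omega|v|^p\;:\;\nabla\cdot v=\mu-\nu\right\},\qquad 1<p<\infty,$$
where $\Omega$ is a convex body and $d\geq2$. The plans which induce the minimizer without cancellations will be called optimal. They are the Wardrop equilibria of \cite{CJS,BCS}, so their paths are geodesics for the weight $|v|^{p-1}$. This weight can be very small, and the question is how many travellers accept a very long detour in order to use an almost empty road.

Let $q=p/(p-1)$ and $d'=d/(d-1)$. Our main result (Theorem \ref{main}) is that, for bounded densities, the critical order for the finiteness of $\int L^s\,dQ$ is
$$s=\max\{q,d'\}.$$
This moment is finite for every optimal plan, and there are continuous densities for which every optimal plan has all its higher moments infinite. For $p\leq d$ the order is $q$, and the upper bound holds for all measures for which $(P)$ is finite. This order tends to infinity as $p\to1$, in agreement with Beckmann's case, but for no $p>1$ are the lengths always bounded, even with $C^\infty$ densities. For $p>d$ the order stops depending on $p$. The reason is that a long path has to come back close to itself, and the differences of potential which this creates can only be maintained by sources and sinks.

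The examples can be taken of class $C^\sigma$, and then the moments are infinite beyond $\max\{q,\frac{d+\sigma}{d-1}\}$. We prove that this is sharp for $p=2$, when $\partial\Omega$ is smooth and $\sigma$ is not an integer. In that case $v=\nabla u$ with $\Delta u=\mu-\nu$, and regularity of the data starts to help exactly when $u$ is better than $C^d$, the threshold in Sard's theorem. Finally, for $p\leq d$ we obtain the sharp power of $c$ in the length of the Dacorogna-Moser curves of a Lipschitz optimal flow with bounded potential. It is $c^{-1/q}$ rather than $c^{-1}$, and no other way of choosing the plan gives a better power (Theorem \ref{dm}).

Lengths of gradient curves have been studied for tame potentials \cite{Kur}, and the distance they travel has been studied for some random potentials \cite{NSV,CPPR}. We do not know of earlier results on the higher moments of $L$ in $(P)$, in either direction. Several tools are classical, however. The bound of order $q$ combines the length-area method \cite{AB,Fug} with the truncation estimates of \cite{BBG}. The bound of order $d'$ uses the Sobolev regularity of $v$ proved by Cianchi and Maz'ya \cite{CM}, and maximal functions in the spirit of \cite{Haj}. The bound for smooth data follows Yomdin's treatment of near-critical values \cite{Yom}.

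The self-similar scheme of the examples is modelled on Whitney's function which is not constant on a connected set of critical points \cite{Whi}. A long gradient curve is not enough for our purpose. If sources and sinks are present along it, a traffic plan can replace one long trip by a relay of short ones. We therefore need a whole tube of gradient curves which stay together for the entire trip and lose almost no mass. Section 1 contains the upper bounds, Section 2 builds the tube, and Section 3 draws the conclusions.

\section{Lengths and moments for optimal traffic plans}

\subsection{Notation and two basic estimates}

Throughout the paper $\Omega\subset\R^d$ is compact and convex with non-empty interior, $d\geq2$ and $1<p<\infty$. We write $B_r$ for the open ball of radius $r$ centered at the origin, and $x=(x_1,x')\in\R\times\R^{d-1}$. The constraint $\nabla\cdot v=\mu-\nu$ means $\int\nabla\psi\cdot v=\int\psi\,d(\nu-\mu)$ for all $\psi\in C^1(\Omega)$.

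For $\omega\in\Lip([0,1];\Omega)$ and a Borel function $\varphi\geq0$, let $L_\varphi(\omega)=\int_0^1\varphi(\omega)|\omega'|\,dt$. We write $L_E$ when $\varphi$ is the indicator of a set $E$, and $L$ when $\varphi=1$. An admissible traffic plan is a probability $Q$ on such curves, with $\int L\,dQ<\infty$, under which $\omega(0)$ has law $\mu$ and $\omega(1)$ has law $\nu$. Its intensity $i_Q$ and its flow $v_Q$ are the measures defined by
$$\int\varphi\,di_Q=\int L_\varphi\,dQ,\qquad\int X\cdot dv_Q=\int\!\!\int_0^1X(\omega)\cdot\omega'\,dt\,dQ,$$
where $X$ is any bounded Borel field.

We always assume that $(P)$ has a competitor in $L^p$, which is the case for bounded densities. The minimizer $v$ is then unique. By \cite[Proposition 1.3]{San} there is an admissible plan with $|v_Q|\leq i_Q\leq|v|$, and minimality forces
$$v_Q=v,\qquad i_Q=|v|.$$
Any admissible plan with these two properties is called an \emph{optimal traffic plan}. These are exactly the minimizers of $\int i_Q^p$, and in general there are many of them.

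An admissible field $v\in L^p$ is optimal if and only if $|v|^{p-2}v$ is orthogonal to the divergence-free fields. Equivalently,
$$v=A(\nabla u)\quad\text{for some }u\in W^{1,q}(\Omega),\qquad\text{where }A(\xi):=|\xi|^{q-2}\xi.$$
We call $u$ the potential, and we fix Borel representatives with $\nabla u=|v|^{p-2}v$ everywhere. In the rest of this section $Q$ is an optimal traffic plan.

\begin{lm}\label{along}
$Q$-almost every curve, parametrized by arclength, solves $\omega'=v(\omega)/|v(\omega)|$ a.e., and satisfies
\begin{equation}\label{chain}
L_{\varphi(u)|\nabla u|}(\omega)\leq\int_\R\varphi\qquad\text{for every Borel function }\varphi\geq0.
\end{equation}
In particular, if $u(E)$ is contained in a Borel set of measure $m$ and $|\nabla u|\geq G>0$ on $E$, then
\begin{equation}\label{mG}
L_E(\omega)\leq m/G.
\end{equation}
\end{lm}

\begin{proof}
Since $i_Q=|v|\,dx$, almost every curve has zero length in $\{v=0\}$ and in any given Lebesgue-null set. Testing $v_Q=v$ with $X=v/|v|$ gives $\iint(|\omega'|-X(\omega)\cdot\omega')\,dt\,dQ=0$, which is the first assertion.

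Take $u_n\in C^1(\Omega)$ converging to $u$ a.e., with $\sum_n\|\nabla u_n-\nabla u\|_{L^q}<\infty$. By H\"older's inequality, $L_{|\nabla u|}+\sum_nL_{|\nabla u_n-\nabla u|}$ is $Q$-integrable. So, for almost every curve parametrized by arclength, $u_n\circ\omega\to u\circ\omega$ a.e. and $(u_n\circ\omega)'\to|\nabla u|\circ\omega$ in $L^1$. Hence $u\circ\omega$ agrees a.e. with an absolutely continuous nondecreasing function whose derivative is $|\nabla u|\circ\omega$. Now \eqref{chain} follows by a change of variables, and \eqref{mG} is obtained when $\varphi$ is an indicator.
\end{proof}

All our upper bounds come from the following observation.

\begin{lm}\label{moment}
Let $h:\Omega\to[0,\infty]$ be Borel. Suppose that, for every $t>0$, we have $L_{\{h\leq t\}}\leq t$ $Q$-a.e. Then, for every $s>1$,
$$\int L^s\,dQ\leq s\int_{\{v\neq0\}}|v|\,h^{s-1}.$$
\end{lm}

\begin{proof}
We have $(L-t)_+\leq L_{\{h>t\}}$, so $\int(L-t)_+\,dQ\leq\int_{\{h>t\}}|v|$. Multiply by $s(s-1)t^{s-2}$ and integrate over $t>0$.
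\end{proof}

\subsection{Three upper bounds}

We use two published results.

The first is due to Cianchi and Maz'ya (\cite{CM}, Theorem 2.3 in the arXiv version). If $\Omega$ is convex, $f$ is bounded with zero mean, and $u$ is a weak solution of $\nabla\cdot A(\nabla u)=f$ with homogeneous Neumann conditions, then
\begin{equation}\label{CM}
\|A(\nabla u)\|_{W^{1,2}(\Omega)}\leq C(\Omega,q)\|f\|_{L^2(\Omega)}.
\end{equation}

The second is Yomdin's quantitative Sard theorem for polynomials (\cite{Yom}; see also \cite[Chapter 1]{YC}). If $P$ is a polynomial of degree at most $k$, $B$ is a ball of radius $r$ and $\delta>0$, then $P(B\cap\{|\nabla P|\leq\delta\})$ can be covered by $C(d,k)$ intervals of length $r\delta$.

\begin{prop}\label{upper}
Every optimal traffic plan satisfies the following bounds.
\begin{enumerate}
\item[(i)] $\int L^q\,dQ\leq C(\Omega,p)$.
\item[(ii)] If $\mu$ and $\nu$ have bounded densities, then $\int L^{d'}dQ\leq C(\Omega,p)\|\mu-\nu\|_{L^2}$.
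\item[(iii)] If $p=2$, $\partial\Omega$ is smooth, and $\mu,\nu\in C^\sigma(\Omega)$ with $\sigma>0$ not an integer, then $\int L^{\frac{d+\sigma}{d-1}}dQ<\infty$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Normalize $u$ so that $0$ is a median. Integrating \eqref{chain} with respect to $Q$, with $\varphi$ the indicator of $(-k,k)$, gives $\int_{\{|u|<k\}}|\nabla u|^q\leq2k$. The Sobolev-Poincar\'e inequality in $L^{qd'}$, applied to the truncation of $u$ at the levels $\pm k$, then yields
$$|\{|u|\geq k\}|\leq Ck^{-(q-1)d'}.$$
Fix $0<\ve<d'-1$ and let $H(t)=\frac2\ve(1+|t|)^{1+\ve}$. Then $\int_\R1/H=1$ and $\int_\Omega H(u)^{q-1}\leq C$. By \eqref{chain} with $\varphi=1/H$, the function $h=H(u)/|\nabla u|$ satisfies the assumption of Lemma \ref{moment}. Since $|v|h^{q-1}=H(u)^{q-1}$, the bound follows.

(ii) Let $M$ be the Hardy-Littlewood maximal function of $|Dv|$, extended by zero outside $\Omega$. By \eqref{CM}, $\int_\Omega(|v|+M)\leq C\|\mu-\nu\|_{L^2}$.

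Sobolev functions are absolutely continuous on almost every line. Hence there is a Borel set $\Omega_0$ of full measure such that, for $x\in\Omega_0$ and a.e. $z\in\Omega$,
\begin{equation}\label{segments}
|u(z)-u(x)|\leq\int_{[x,z]}|v|^{p-1},\qquad|v(y)-v(x)|\leq\int_{[x,z]}|Dv|,
\end{equation}
where the second inequality holds for $y=z$ and for a.e. $y\in[x,z]$.

Fix $r\leq D:=\diam\Omega$, and cover $\Omega$ by $Cr^{-d}$ sets $W=\Omega\cap B(x_0,r)$ with $x_0\in\Omega$. By convexity $|W|\geq r^d/C$. For $x\in W$, polar coordinates give
$$\frac1{|W|}\int_W\Big(\int_{[x,z]}|Dv|\Big)dz\leq C\int_{\Omega\cap B(x,2r)}\frac{|Dv|(y)}{|x-y|^{d-1}}\,dy\leq C_1rM(x).$$
Set
$$E_r=\{x\in\Omega_0\;:\;v(x)\neq0,\ |v(x)|\geq6C_1rM(x)\}.$$
If $x\in E_r\cap W$, the points $z\in W$ with $\int_{[x,z]}|Dv|\leq|v(x)|/2$ fill at least two thirds of $W$. For almost all of them, \eqref{segments} gives
$$|v(z)-v(x)|\leq\tfrac12|v(x)|,\qquad|u(z)-u(x)|\leq2r\big(\tfrac32|v(x)|\big)^{p-1}.$$
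Any two points of $E_r\cap W$ have such a point $z$ in common. Therefore, if $E_r\cap W$ is not empty, there is $G>0$ such that $|\nabla u|\geq G$ on this set, while the values of $u$ on it lie in an interval of length $CrG$. By \eqref{mG}, $L_{E_r\cap W}\leq Cr$. Summing over the covering, we get $L_{E_r}\leq C_2r^{1-d}$.

Now define
$$h=C_2\max\Big\{\frac1D,\frac{6C_1M}{|v|}\Big\}^{d-1}$$
on $\Omega_0\cap\{v\neq0\}$, and $h=\infty$ elsewhere. If the set $\{h\leq t\}$ is not empty, then $t=C_2r^{1-d}$ for some $r\leq D$, and this set is contained in $E_r$. So Lemma \ref{moment} applies, and with $s=d'$ it gives $\int L^{d'}dQ\leq C\int(|v|+M)$.

(iii) By Schauder estimates, $u\in C^{\sigma+2}(\Omega)$. Here the constants may depend on $u$. Let $\beta=\frac{d-1}{\sigma+1}$. Given $0<\delta\leq1$, cover $\Omega$ by $Cr^{-d}$ balls of radius $r=\delta^{1/(\sigma+1)}$ centered in $\Omega$. On the intersection of each ball with $\Omega$, the Taylor polynomial $P$ of degree $\lfloor\sigma\rfloor+2$ satisfies $|u-P|\leq Cr\delta$ and $|\nabla u-\nabla P|\leq C\delta$. By Yomdin's theorem, $u(\{|\nabla u|\leq2\delta\})$ is covered by $Cr^{-d}$ intervals of length $Cr\delta$. Hence \eqref{mG} gives
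$$L_{\{\delta\leq|v|\leq2\delta\}}\leq Cr^{1-d}=C\delta^{-\beta}.$$
Moreover $L_{\{|v|\geq1\}}\leq\osc u$, and $v$ is bounded. Summing over dyadic values, we obtain $L_{\{|v|\geq\delta\}}\leq C_3\delta^{-\beta}$ for every $\delta>0$. We conclude by Lemma \ref{moment} with $h=C_3|v|^{-\beta}$ and $s=1+1/\beta=\frac{d+\sigma}{d-1}$, because $|v|h^{s-1}$ is then constant.
\end{proof}

\section{A long road without sources or sinks}

Every field $A(\nabla u)$ is optimal for its own divergence, so we are free to design the potential. We write $\Delta_qw=\nabla\cdot A(\nabla w)$. We would like to have $\Delta_qu=0$ around a long curve. Such solutions are analytic where their gradient does not vanish, and cannot be glued, so we only ask that $\Delta_qu$ vanish to a high order on the curve. This order is an even integer $N\geq2$, to be chosen later.

\subsection{Two local tools}

The first lemma allows the road to turn and to change its width.

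\begin{lm}\label{piece}
Let $\gamma$ be a smooth embedded compact arc in $\R^2$, parametrized by arclength $\tau$, and let $a(\tau)>0$ be smooth. Use the coordinates $x=\gamma(\tau)+y\,\mathbf n(\tau)$, where $\mathbf n$ is the unit normal. There are smooth functions $w,\psi$, defined for small $|y|$, such that $\nabla w=a\gamma'$, $\psi=0$ and $\nabla\psi=a^{q-1}\mathbf n$ on $\gamma$, and
$$|\Delta_qw|+|A(\nabla w)\cdot\nabla\psi|\leq C|y|^N.$$
On every interval where $\gamma$ is straight and $a$ is constant, $w=a\tau+\mathrm{const}$ and $\psi=a^{q-1}y$.
\end{lm}

\begin{proof}
Let $J=1-\kappa(\tau)y$, where $\kappa$ is the curvature. Then $|\nabla w|^2=J^{-2}w_\tau^2+w_y^2$, and
$$J\Delta_qw=S_\tau+T_y,\qquad S:=J^{-1}|\nabla w|^{q-2}w_\tau,\quad T:=J|\nabla w|^{q-2}w_y.$$
We look for $w=w_0(\tau)+\sum_{k=2}^{N+1}w_k(\tau)y^k$ with $w_0'=a$. For $0\leq k\leq N-1$, the coefficient of $y^k$ in the Taylor expansion of $S_\tau+T_y$ is
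$$(k+1)(k+2)a^{q-2}w_{k+2}$$
plus a smooth expression in $a,\kappa,w_2,\dots,w_{k+1}$ and their derivatives. So there is exactly one choice of $w_2,\dots,w_{N+1}$ which makes these coefficients vanish. On an interval where $\kappa=0$ and $a$ is constant, $w_0$ is an exact solution, so this choice is $w_k=0$ for $k\geq2$.

Set $\psi(\tau,y)=\int_0^yS(\tau,y')\,dy'$. Since $T=0$ for $y=0$,
$$A(\nabla w)\cdot\nabla\psi=J^{-1}S\,(\psi_\tau+T)=J^{-1}S\int_0^y(S_\tau+T_y)\,dy'=O(|y|^{N+1}).$$
The other properties are immediate.
\end{proof}

Away from the road we must take care of the critical points of the potential, at which $A(\nabla w)$ need not be smooth.

\begin{lm}\label{flat}
Let $O$ be a bounded open set and let $w\in C^\infty(O)$ have all its critical points in a compact subset of $O$. Then $w$ can be modified on a compact subset of $O$ so that both $w$ and $A(\nabla w)$ are smooth.

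Moreover, there is $U_{\rm out}\in C_c^\infty(B_4)$, equal to $x_1$ near $\overline B_2$, such that $A(\nabla U_{\rm out})$ is smooth.
\end{lm}

\begin{proof}
Add to $w$ a small generic linear function, multiplied by a cut-off equal to $1$ near the critical set. By Sard's theorem we may then assume that the critical points are nondegenerate and finite in number.

Near each of them, in Morse coordinates $\xi$, we have $w=\mathrm{const}+P(\xi)$ with $P=\sum\pm\xi_i^2$. Replace $P$ by $\zeta(|\xi|)P$, where $\zeta$ is smooth and nondecreasing, $\zeta(t)=e^{-1/t}$ near $0$, and $\zeta(t)=1$ beyond a small value of $t$. The gradient in $\xi$ becomes $\zeta Y$, where
$$Y=\nabla P+\frac{\zeta'}\zeta\,P\,\frac\xi{|\xi|}.$$
The added term is radial, and has the same sign as the radial component $2P/|\xi|$ of $\nabla P$. Hence $|Y|\geq|\nabla P|=2|\xi|$. Every derivative of $Y$ grows at most like a power of $1/|\xi|$, and so does every derivative of $A((D\xi)^{\!\top}Y)$. Therefore $A(\nabla w)=\zeta^{q-1}A((D\xi)^{\!\top}Y)$ is smooth, also at $\xi=0$.

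For the last assertion, start from $\zeta(|x|)x_1$. This time $\zeta$ is equal to $1$ on $[0,\frac52]$, positive on $[0,3)$, equal to $e^{-1/(3-t)}$ for $t<3$ close to $3$, and zero for $t\geq3$. For $|x|<3$ close to $3$, the gradient is $\zeta Y$, where $Y$ is obtained from $e_1$ by multiplying its radial component by $1-|x|(3-|x|)^{-2}$. So $|Y|\geq1$, and the previous argument gives smoothness across $\partial B_3$. It remains to apply the first assertion in $\{\frac94<|x|<3\}$.
\end{proof}

\subsection{Putting roads inside roads}

Fix $b>\max\{1,(d-1)(q-1)\}$ and a small $\lambda>0$, and set
$$g=\lambda^{\frac b{q-1}},\qquad\theta=\lambda^{1+\frac b{d-1}}.$$
We first build a potential which equals $x_1$ outside $B_1$, and which is affine with slope $g$ in about $\lambda^{-d}$ small balls, all visited by the same gradient curve.\smallskip

\noindent{\bf Construction:} Let $c_1,\dots,c_K$ be the points of $(10\lambda\mathbb Z)^d\cap B_{1/2}$, and let $D_j=\overline B(c_j,2\lambda)$. These balls are disjoint and contained in $B_1$, and
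\begin{equation}\label{K}
\lambda^{-d}/C(d)\leq K\leq(2\lambda)^{-d}.
\end{equation}
Take a simple polygonal line from $-e_1$ to $e_1$, contained in $B_1$ except for its endpoints, which begins and ends along the $x_1$-axis. We require that it meet each $D_j$ exactly along the diameter parallel to $e_1$, crossed in the direction $e_1$, and that its corners lie outside these balls. For instance, one can visit the balls row by row and come back between the rows. We number the balls in the order of the visits. Rounding each corner in its own plane, we obtain a smooth arc $\Gamma$.

Cut $\Gamma$ into planar pieces, at points interior to its straight portions, so that the first $d-1$ pieces and the last $d-1$ pieces are segments of the $x_1$-axis outside the balls $D_j$. Choose a smooth function $a>0$ on $\Gamma$, constant near the ends of every piece, with the following properties:
\begin{itemize}
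\item $a=1$ near $\pm e_1$;
\item each of the first $d-1$ pieces multiplies $a$ by $g^{1/(d-1)}$, and each of the last $d-1$ pieces divides it by the same factor;
\item $a=g$ near all the other cut points and near the $K$ diameters;
\item $\int_\Gamma a=2$.
\end{itemize}
The last condition can be met because the diameters contribute
$$4\lambda gK\leq\lambda^{1-d+\frac b{q-1}}<1,$$
and $a$ is free away from the diameters and the ends of the pieces.

Apply Lemma \ref{piece} to each piece, in a plane containing it. For the $i$-th of the first $d-1$ pieces, and for the $i$-th of the last $d-1$, use the plane spanned by $e_1$ and $e_{i+1}$. Extend $w$ and $\psi$ independently of the remaining $d-2$ orthonormal coordinates, which we call $z$. After adjusting additive constants, the functions $w$ glue to a smooth function near $\Gamma$. It equals $x_1$ near both $-e_1$ and $e_1$, and it equals $t_j+g\,e_1\cdot(x-c_j)$ near the $j$-th diameter, for some numbers $t_j$.

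We also glue a map $\Psi$ with values in $\R^{d-1}$, starting from $\Psi=x'$ near $-e_1$. Suppose that $\Psi=\mathcal L(y,z)$ near the beginning of a piece, with $\mathcal L$ linear and invertible, and let $a_-$ and $a_+$ be the initial and final values of $a$ on this piece. We continue $\Psi$ as $\mathcal L(a_-^{1-q}\psi,z)$. Near the end of the piece this equals $\mathcal L((a_+/a_-)^{q-1}y,z)$, which is again linear in the transverse coordinates.

In this way, the first $d-1$ pieces multiply each transverse coordinate by $g^{(q-1)/(d-1)}=\theta/\lambda$. The middle pieces act by isometries, and the last $d-1$ pieces cancel the factor $\theta/\lambda$. Consequently
\begin{equation}\label{Psi}
|\Psi|=|x'|\ \text{ near }\pm e_1,\qquad|\Psi|=\frac\theta\lambda|x'-c_j'|\ \text{ near the $j$-th diameter}.
\end{equation}
Moreover $\Psi$ vanishes on $\Gamma$ and has rank $d-1$ there, and near $\Gamma$ we have
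\begin{equation}\label{order}
|\Delta_qw|+|D\Psi\,A(\nabla w)|\leq C|\Psi|^N.
\end{equation}

Extend $w$ by $x_1$ near $\R^d\setminus B_1$, by the above affine function near each $D_j$, and in any smooth way elsewhere. Then apply Lemma \ref{flat} in $B_1\setminus(\Gamma\cup\bigcup_jD_j)$, and call the result $U$. The field $V=A(\nabla U)$ is smooth, and $F=\nabla\cdot V$ has compact support in $B_1\setminus\bigcup_jD_j$. By \eqref{order}, and because $N$ is even, there is $R\in C_c^\infty(B_1\setminus\bigcup_jD_j)$ such that $R\geq|F|$ everywhere and $R\leq C|\Psi|^N$ near $\Gamma$.\smallskip

Let us describe the flow of $V$ near $\Gamma$. The map $(U,\Psi)$ is a diffeomorphism from a neighborhood of $\Gamma$ onto a neighborhood of $[-1,1]\times\{0\}$. For a small $\eta_0\in(0,1)$, the part of this neighborhood where $|U|\leq1$ and $|\Psi|\leq\eta_0$ is a tube contained in $B_2$, on which $V\neq0$. By \eqref{Psi}, its ends are the discs $\{(\pm1,x'):|x'|\leq\eta_0\}$, and its parts $\{|U-t_j|\leq g\lambda\}$ are the cylinders
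$$\{c_j+\lambda x\;:\;|x_1|\leq1,\ \theta|x'|\leq\eta_0\}.$$
The $K+1$ remaining parts of the tube will be called \emph{links}. They do not meet the open balls $B(c_j,\lambda)$.

Along an integral curve of $V$ in the tube, \eqref{order} gives $|d\Psi/dU|\leq C|\Psi|^N$. By Gronwall's lemma there is a constant $C_0$ such that, for every $\eta\leq\eta_0$ and with $\Lambda=\exp(C_0\eta^{N-1})$, the following holds:
\begin{equation}\label{link}
\parbox{0.82\linewidth}{an integral curve of $V$ which enters a link with $\Lambda|\Psi|\leq\eta$ crosses the whole link; on the way, $|\Psi|$ is multiplied by at most $\Lambda$, and $R\leq C_0\eta^N$.}
\end{equation}

We now iterate. Let $U_0=x_1$, $R_0=0$, and
$$U_{n+1}=U+g\lambda\sum_j(U_n-U_0)\Big(\frac{\cdot-c_j}\lambda\Big),\qquad R_{n+1}=R+\lambda^{b-1}\sum_jR_n\Big(\frac{\cdot-c_j}\lambda\Big).$$
Set $V_n=A(\nabla U_n)$ and $F_n=\nabla\cdot V_n$. The functions $U_n-U_0$ and $R_n$ have compact support in $B_1$. Outside the balls $B(c_j,\lambda)$ we have $V_{n+1}=V$ and $R_{n+1}=R$. For $x\in B_2$ we have
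\begin{equation}\label{selfsim}
V_{n+1}(c_j+\lambda x)=\lambda^bV_n(x),\qquad(F_{n+1},R_{n+1})(c_j+\lambda x)=\lambda^{b-1}(F_n,R_n)(x).
\end{equation}
By induction, $V_n$ is smooth and $|F_n|\leq R_n$. Since $g<1$, the gradients $\nabla U_n$ are uniformly bounded. The $k$-th generation in $F_n$ consists of translates of $\lambda^{k(b-1)}F(\cdot/\lambda^k)$ with disjoint supports, and similarly for $R_n$. Hence, for every $\sigma\geq0$,
\begin{equation}\label{holder}
\|F_n\|_{C^\sigma}+\|R_n\|_{C^\sigma}\leq C\sum_{k<n}\lambda^{k(b-1-\sigma)}.
\end{equation}

\begin{lm}\label{long}
Let $\eta\leq\eta_0$ satisfy $3C_0K^n\eta^{N-1}\leq\log2$. If $|x'|\leq\frac12\eta\theta^n$, the integral curve of $V_n$ starting at $(-1,x')$ begins with an arc of length at least $(K\lambda)^n$, contained in $B_2$, on which $V_n\neq0$ and $R_n\leq C_0\eta^N$.
\end{lm}

\begin{proof}
Define $m_0=0$ and $m_{k+1}=K+1+Km_k$, so that $m_k\leq3K^k$. We prove the following statement by induction on $k$:

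\emph{If $\Lambda^{m_k}|x'|\leq\eta\theta^k$, the integral curve of $V_k$ starting at $(-1,x')$ reaches a point $(1,x'')$ with $|x''|\leq\Lambda^{m_k}|x'|$. It does so along an arc in $B_2$ of length at least $(K\lambda)^k$, on which $V_k\neq0$ and $R_k\leq C_0\eta^N$.}

The lemma is the case $k=n$, because $\Lambda^{m_n}\leq2$. For $k=0$ the arc is a segment.

Assume the statement for $k$, and let $\Lambda^{m_{k+1}}|x'|\leq\eta\theta^{k+1}$. By \eqref{link}, the integral curve of $V_{k+1}$ crosses the first link. Suppose that it has crossed $j\leq K$ links and has arrived at a point $c_j+\lambda(-1,\xi')$, with
$$\theta|\xi'|=|\Psi|\leq\Lambda^{j+(j-1)m_k}|x'|.$$
Then $\Lambda^{m_k}|\xi'|\leq\eta\theta^k$. By \eqref{selfsim} and the induction hypothesis, the curve runs inside $D_j$, for a length of at least $\lambda(K\lambda)^k$, up to a point $c_j+\lambda(1,\xi'')$ with $\theta|\xi''|\leq\Lambda^{j+jm_k}|x'|$. This point lies on the entrance of the next link, and \eqref{link} applies again.

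After $K+1$ links the curve reaches a point $(1,x'')$ with $|x''|\leq\Lambda^{m_{k+1}}|x'|$, and its length is at least $K\lambda(K\lambda)^k$. The bound on $R_{k+1}$ holds in the links by \eqref{link}, and in the balls $D_j$ by \eqref{selfsim}, since $b>1$.
\end{proof}

It remains to choose the parameters, and to check that every optimal plan has to send travellers along the whole road. For $\sigma\geq0$, set
$$s_\sigma=\max\Big\{q,\frac{d+\sigma}{d-1}\Big\}.$$

\begin{prop}\label{model}
There is $c_d>0$, depending only on $d$, with the following property. For $\sigma\geq0$ and $s>s_\sigma$ there are functions $u_n,f_n^+,f_n^-\in C_c^\infty(B_4)$ and positive numbers $\delta_n\to0$, $\ell_n\to\infty$, with $\delta_n^{d-1}\ell_n^s\to\infty$, such that:
\begin{enumerate}
\item[(i)] the field $v_n=A(\nabla u_n)$ is smooth, $\nabla\cdot v_n=f_n^+-f_n^-$ and $f_n^\pm\geq0$; the sequence $u_n$ is bounded in $C^1$, and the sequences $f_n^\pm$ are bounded in $C^\sigma$;
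\item[(ii)] whenever $B(x_0,4r)\subset\Omega$, $\alpha>0$, and the data $\mu,\nu$ and their optimal flow $v$ satisfy, in this ball,
$$v=\alpha\,v_n\Big(\frac{\cdot-x_0}r\Big),\qquad\nu\leq\frac\alpha r\Big(f_n^-\Big(\frac{\cdot-x_0}r\Big)+c_d\,\delta_n^{d-1}\Big),$$
every optimal traffic plan satisfies
$$Q(L\geq r\ell_n)\geq c_d\,\alpha\,(r\delta_n)^{d-1}.$$
\end{enumerate}
\end{prop}

\begin{proof}
Since $s>s_\sigma$, we can choose $b>\max\{1+\sigma,(d-1)(q-1)\}$ and $\ve>0$ such that
$$e:=(1+\ve)(d-1)+b<s(d-1).$$
Choose $N$ even with $\ve(N-d+1)>d+b$. By \eqref{K}, we can take $\lambda$ so small that $K\lambda>1$ and $\lambda^e(K\lambda)^s>1$. We run the construction with these parameters, and set
$$\eta_n=\lambda^{\ve n},\qquad\delta_n=\tfrac12\eta_n\theta^n,\qquad\ell_n=(K\lambda)^n.$$
Then $\delta_n^{d-1}=2^{1-d}\lambda^{en}$, so $\delta_n^{d-1}\ell_n^s\to\infty$. The choice of $N$ gives $K^n\eta_n^{N-1}\to0$ and $\eta_n^N/\delta_n^{d-1}\to0$.

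Let $\beta_d$ be the volume of the unit ball of $\R^{d-1}$, and let $c_d=\beta_d/(1+2|B_2|)$. After discarding finitely many indices, we may assume that Lemma \ref{long} applies with $\eta=\eta_n$, and that $C_0\eta_n^N\leq c_d\delta_n^{d-1}$.

Take $R_{\rm out}\in C_c^\infty(B_4\setminus\overline B_2)$ with $R_{\rm out}\geq|\Delta_qU_{\rm out}|$, and define
$$u_n=U_{\rm out}+U_n-U_0,\qquad f_n^-=R_n+R_{\rm out},\qquad f_n^+=f_n^-+\Delta_qu_n.$$
Property (i) follows from the construction and from \eqref{holder}. In $B_2$ we have $v_n=V_n$ and $f_n^-=R_n$.

To prove (ii), consider the open cylinder
$$Z=\{x_0+rx\;:\;-\tfrac32<x_1<-1,\ |x'|<\delta_n\},$$
on which $v=\alpha e_1$. By \eqref{mG}, $L_Z\leq r/2$ for almost every curve. On the other hand,
$$\int L_Z\,dQ=\alpha|Z|=\frac r2\,\beta_d\,\alpha\,(r\delta_n)^{d-1}.$$
So the curves which meet $Z$ have mass at least $\beta_d\,\alpha(r\delta_n)^{d-1}$.

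In $B(x_0,4r)$ the field $v/|v|$ is smooth where $v\neq0$. By Lemma \ref{along} and uniqueness for the Cauchy problem, almost every curve which meets $Z$ follows from then on one of the arcs of Lemma \ref{long}, suitably rescaled, until either the curve or the arc ends. Hence either its length is at least $r\ell_n$, or its final point belongs to
$$\{x_0+rx\;:\;x\in B_2,\ R_n(x)\leq C_0\eta_n^N\}.$$
The $\nu$-measure of this set is at most $2c_d|B_2|\,\alpha(r\delta_n)^{d-1}$. The final points have law $\nu$, and $\beta_d-2c_d|B_2|=c_d$, so (ii) follows.
\end{proof}

\begin{rem}
The two terms in $s_\sigma$ correspond to the two conditions on $b$. The inequality $b>(d-1)(q-1)$ says that the potential can increase along the whole road and remain bounded. The inequality $b>1+\sigma$ says that the sources and sinks which separate the turns of the road are bounded in $C^\sigma$.
\end{rem}

\section{Critical exponents for optimal flows}

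We can now compare the examples with the bounds of Section 1. Recall that $\Omega$ is any convex body of $\R^d$, with $d\geq2$, and that $1<p<\infty$.

\begin{teo}\label{main}
\begin{enumerate}
\item[(a)] If $\mu$ and $\nu$ have bounded densities, every optimal traffic plan satisfies
$$\int L^{\max\{q,d'\}}\,dQ<\infty.$$
If $p\leq d$, this holds for all probabilities $\mu,\nu$ for which $(P)$ is finite, with a bound depending only on $\Omega$ and $p$.
\item[(b)] For every $\sigma\geq0$ there are probability densities $\mu,\nu\in C^\sigma(\Omega)$, compactly supported in the interior of $\Omega$, such that every optimal traffic plan satisfies
$$\int L^s\,dQ=\infty\qquad\text{for all }s>s_\sigma=\max\Big\{q,\frac{d+\sigma}{d-1}\Big\}.$$
In particular, the case $\sigma=0$ shows that the exponent in {\rm(a)} is optimal, even for continuous densities.
\item[(c)] The moment of order $s_\sigma$ is finite, for all $C^\sigma$ densities and all optimal traffic plans, in each of the following cases: $\sigma=0$; $\sigma\leq(d-1)q-d$; or $p=2$ with $\partial\Omega$ smooth and $\sigma$ not an integer.
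\item[(d)] There are $C^\infty$ probability densities such that $L$ is not essentially bounded for any optimal traffic plan.
\end{enumerate}
\end{teo}

\begin{proof}
Parts (a) and (c) follow from Proposition \ref{upper}. Indeed, $q\geq d'$ exactly when $p\leq d$, and $s_\sigma=q$ when $\sigma\leq(d-1)q-d$.

For (b), take disjoint balls $B(x_j,4r_j)$ inside a compact subset of the interior of $\Omega$, and exponents $s^{(j)}$ decreasing strictly to $s_\sigma$. For each $j$, consider the sequences given by Proposition \ref{model} for the exponent $s^{(j)}$. By (i), we can choose $\alpha_j>0$ so small that, for all $n$, the functions
$$\alpha_j^{p-1}r_j\,u_n\Big(\frac{\cdot-x_j}{r_j}\Big)\qquad\text{and}\qquad\frac{\alpha_j}{r_j}f_n^\pm\Big(\frac{\cdot-x_j}{r_j}\Big)$$
have norm at most $2^{-j}$, in $C^1$ and in $C^\sigma$ respectively. Then fix $n=n_j$ so large that
$$r_j\ell_n\geq j,\qquad c_d\,\alpha_j(r_j\delta_n)^{d-1}(r_j\ell_n)^{s^{(j)}}\geq j.$$

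Summing over $j$, we obtain $u\in C^1$ and nonnegative functions $f^\pm\in C^\sigma$ with $\Delta_qu=f^+-f^-$. The functions $f^+$ and $f^-$ have the same mass $m$, which is positive because $u$ is not constant. Let $\mu=f^+/m$ and $\nu=f^-/m$. The optimal flow for these data is $A(\nabla u)/m$, and (ii) applies in the $j$-th ball with $\alpha=\alpha_j/m$. For any optimal plan and any $s>s_\sigma$, we get
$$\int L^s\,dQ\geq(r_j\ell_{n_j})^{s^{(j)}}\,Q(L\geq r_j\ell_{n_j})\geq\frac jm$$
for all large $j$. This proves (b).

For (d), proceed in the same way, but in the $j$-th ball use $\sigma=j$ and any exponent larger than $s_j$. The densities are then smooth, and $Q(L\geq j)>0$ for every $j$.
\end{proof}

We finish with the construction from which the question arose. Suppose that $\mu$ and $\nu$ are Lipschitz densities bounded from below by $c>0$, and that $v$ is Lipschitz and tangent to the boundary. As in \cite[Section 1.2]{San}, the Dacorogna-Moser curves are the solutions on $[0,1]$ of
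$$y'=\frac{v(y)}{f_t(y)},\qquad f_t=(1-t)\mu+t\nu,$$
and they form a plan with $v_Q=v$ and $i_Q=|v|$.

\begin{teo}\label{dm}
In this situation, if $v$ is the optimal flow and $u$ is its potential, every Dacorogna-Moser curve satisfies
$$L\leq(\osc u)^{1/p}\,c^{-1/q}.$$
For $p\leq d$ the exponent cannot be improved by any choice of the plan. More precisely, for every $s>q$ there are numbers $c_n\to0^+$ and uniformly bounded smooth probability densities $\mu_n,\nu_n\geq c_n$, whose optimal flows are smooth and compactly supported in the interior of $\Omega$ and whose potentials are bounded in $C^1$, such that every optimal traffic plan gives positive mass to $\{L\geq c_n^{-1/s}\}$.
\end{teo}

\begin{proof}
Along a Dacorogna-Moser curve we have $\frac d{dt}u(y)=|v|^p/f_t$. By H\"older's inequality,
$$L=\int_0^1\frac{|v|}{f_t}\,dt\leq\Big(\int_0^1\frac{|v|^p}{f_t}\,dt\Big)^{1/p}\Big(\int_0^1\frac{dt}{f_t}\Big)^{1/q}\leq(\osc u)^{1/p}c^{-1/q}.$$

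If $p\leq d$, then $s_0=q$, and we can use Proposition \ref{model} with $\sigma=0$. Fix a ball $B(x_0,4r)$ in the interior of $\Omega$, and a smooth probability density $\chi$ on $\Omega$ which vanishes on this ball. Take $\alpha$ so small that the functions $\frac\alpha rf_n^\pm(\frac{\cdot-x_0}r)$ have mass at most $\frac12$. Set $c_n=c_d\,\alpha\,\delta_n^{d-1}/r$. For large $n$, we obtain probability densities $\mu_n$ and $\nu_n$ by adding to these two functions the constant $c_n$ and one and the same nonnegative multiple of $\chi$.

Their optimal flow is $\alpha v_n(\frac{\cdot-x_0}r)$, and (ii) gives $Q(L\geq r\ell_n)>0$ for every optimal plan. Since $c_n\ell_n^s\to\infty$, we have $r\ell_n\geq c_n^{-1/s}$ for large $n$.
\end{proof}

\begin{rem}
Two ranges are not settled by these results. For $p>d$ and arbitrary measures of finite cost, we only know that the critical exponent lies between $q$ and $d'$, because our proof of the bound of order $d'$ relies on \eqref{CM}. For $p\neq2$ and $\sigma>\max\{0,(d-1)q-d\}$, we only know that it lies between $\max\{q,d'\}$ and $s_\sigma$.
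\end{rem}

\end{document}
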